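# BACKFITTING FOR ERRORS-IN-VARIABLES ADDITIVE MODELS: MINIMAX RATES IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive regression on $d$ mismeasured covariates when at most $k$ components are nonzero, for all $2\le k\le\min(d,n)$. The components have Hölder smoothness $s$. The measurement errors are independent, with known ordinary smooth laws of order $\beta>0$ (an integer if $\beta=s$). The covariates obey dimension-free dependence conditions, and their pairwise dependence has smoothness $\alpha\le s$. We construct a thresholded backfitting estimator and bound its risk in $L_2$ and in the uniform norm. For a class of errors that includes the Laplace and double gamma difference laws, we prove matching lower bounds. These hold in $L_2$ for all such $n,d,k$, and in the uniform norm when $d/k$ is at most polynomial in $n/k$. They show that measurement error reduces the effective sample size to $n/k$ and raises the cost of variable selection. For fixed $d$, the upper bound improves the rates of Han and Park (2018) for every $\beta>0$, up to the boundary.

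*MSC2020 subject classifications.* Primary 62G08; secondary 62C20, 62G20.

*Key words and phrases.* Additive regression, backfitting, deconvolution, errors-in-variables, minimax rate, sparsity.

## 1. Introduction.

The subject of this paper is the model

$$Y=f_0+f_1(X_1)+\cdots+f_d(X_d)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf X)=0,\quad \mathbb Ef_j(X_j)=0,\tag{1.1}$$

where $\mathbf X\in[0,1]^d$ is seen only through $Z_j=X_j+U_j$. If $\mathbf X$ is observed and $d$ is fixed, each $f_j$ can be estimated at the univariate rate [21], for instance by smooth backfitting [17]. Han and Park [9] extended that method to errors whose characteristic functions decay like $|t|^{-\beta}$. They take $d$ fixed, twice differentiable components and a continuously differentiable design density. Up to logarithms, their uniform rate in the interior is $n^{-2/(5+2\beta)}$ for $\beta\le1/2$ and $n^{-1/(2+2\beta)}$ for $\beta>1/2$. Near the boundary they obtain the square roots of these rates. Their theorem does not say whether these losses are necessary, or how the accuracy depends on $d$.

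We determine the minimax rate as a function of $n$, $d$ and the number $k$ of nonzero components. The upper bound holds under conditions (K1)–(K3) and (D1) below. The lower bound needs a further condition (D2) on the errors and, in the uniform norm, a polynomial bound on $d/k$. For example, if the components have smoothness $s\ge\beta$ and $k\log(ed/k)\le n$, the minimax value of $\mathbb E\sum_j\|\hat f_j-f_j\|_2^2$ has order

$$k\Big(\frac kn\Big)^{2s/(2s+2\beta+1)}+k\Big(\frac{k\log(ed/k)}n\Big)^{s/(s+\beta)}.\tag{1.2}$$

Without measurement error the order is $kn^{-2s/(2s+1)}+k\log(ed/k)/n$ [19]. Thus $n$ is replaced by $n/k$, even under standard normal regression noise, and the selection term acquires a nonparametric exponent. For $\beta>s$ there is a third effect. Smoothness of the design then improves the rate, but many weak dependences can add up and cancel this gain. In the setting of [9], our uniform rate on all of $[0,1]$ is $(\log n/n)^{2/(5+2\beta)}$ for $\beta\le2$ and $(\log n/n)^{2/(3+3\beta)}$ for $\beta>2$.

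The threshold $1/2$ in [9] arises because the other components are cut off at the endpoints before they are deconvolved. We deconvolve smooth extensions instead, at a resolution that depends on the frequency being estimated. In growing dimension the estimated backfitting operator need not be a contraction. We therefore never invert it, and estimate only its action on the current iterate. For the lower bound, we let a block of covariates depend on the sum of the signal components in a way that hides this sum from the observed data.

Deconvolution kernels and the univariate theory go back to [20] and [7]. Deconvolving the regression function itself is an idea of [22] and [2]. Other work on additive models with mismeasured covariates treats partially linear models [14], a single contaminated covariate [6], or errors that vanish asymptotically [13]. Minimax rates in growing dimension are known for error-free additive models [19, 8]. For linear errors-in-variables models, [15] introduced corrected gradient iterations, and [1] showed that the norm of the coefficient vector acts as a noise level. The factor $k$ in (1.2) is the counterpart of that finding. Our algorithm also borrows hard thresholding with relaxed sparsity [12], robust gradients on fresh subsamples [18], level-dependent truncation from wavelet compression [3], and a final one-step update [11]. We know of no earlier minimax result for (1.1) with measurement errors and growing dimension.

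## 2. Methodology.

We observe $n$ i.i.d. copies of $(\mathbf Z,Y)$. The errors $U_1,\dots,U_d$ have known characteristic functions $\phi_{U_j}$. They are independent of each other and of $(\mathbf X,\varepsilon)$.

We write $\|\cdot\|_q$ and $\|\cdot\|_{H^\beta}$ for the Lebesgue and Sobolev norms on $[0,1]$. The Hölder norm $\|g\|_{(\lambda)}$ is the sum of the uniform norms of the derivatives of order less than $\lambda$ and the Hölder constant, with exponent $\lambda-\lceil\lambda\rceil+1$, of the highest of them. We put $\|g\|_{(0)}=\|g\|_\infty$.

Fix $s,\beta>0$, $0\le\alpha\le s$ and $A\ge1$. *If $\beta=s$, we assume that this number is an integer.* The quantities $n,d,k,\Gamma$ are arbitrary, subject to $2\le k\le\min(d,n)$ and $\Gamma\ge1$. Constants $c,C$, and those implied by $\asymp$, depend only on $(s,\alpha,\beta,A)$.

Let $p_j$ and $p_{jl}$ be the densities of $X_j$ and $(X_j,X_l)$, and put $\Delta_{jl}(x,x')=p_{jl}(x,x')-p_j(x)p_l(x')$. Let $\Xi^{(\lambda)}$ be the $d\times d$ matrix with zero diagonal and off-diagonal entries $\sup_{x'}\|\Delta_{jl}(\cdot,x')\|_{(\lambda)}$. We assume the following.

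(K1) At most $k$ of $f_1,\dots,f_d$ are nonzero. For all $j$, $\|f_j\|_{(s)}\le A$ and $\mathbb E(\varepsilon^2\mid X_j)\le Ak$.

(K2) For all $j$ and all bounded $g_1,\dots,g_d$, we have $A^{-1}\le p_j\le A$ and

$$\operatorname{Var}\sum_lg_l(X_l)\ge A^{-1}\sum_l\operatorname{Var}g_l(X_l),\qquad \operatorname{Var}\Big(\sum_lg_l(X_l)\Bigm|X_j\Big)\le A\sum_l\|g_l\|_\infty^2.$$

(K3) The spectral norm of $\Xi^{(0)}$ is at most $A$. That of every $k\times k$ submatrix of $\Xi^{(\alpha)}$ is at most $A\Gamma$.

(D1) $|\phi_{U_j}(t)|\ge A^{-1}(1+|t|)^{-\beta}$ for all $j$ and $t$.

For fixed $d$, the conditions of [9] imply these with $k=d$, $s=2$, $\alpha=\Gamma=1$ and some $A$. The choice $\alpha=0$, $\Gamma=1$ imposes no smoothness on the design. If each entry of $\Xi^{(\alpha)}$ is at most $A$, one may take $\Gamma=k$.

Put $N=n/k$, $\Lambda=\log(ed/k)$ and $\Lambda'=\Lambda+\log N$. For $m\ge1$, define

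$$M(m)=\min\{m,(\Gamma m^{s-\alpha})^{1/s}\},\qquad H_2(m)=m+\Lambda,\qquad H_\infty(m)=m\Lambda'.$$

For $q\in\{2,\infty\}$, the resolution that determines the rate in $\|\cdot\|_q$ is

$$m_q=\min\big\{m\ge1:\ H_q(m)\,m^{2s+2\beta}M(m)^{2(\beta-s)_+}\ge N\big\}.\tag{2.1}$$

In the rest of this section, $m=m_q$ and $M=M(m)$.

### 2.1. *Deconvolved backfitting scores.*

On $L_2[0,1]^d$, the space of $d$-tuples with norm $\|g\|^2=\sum_j\|g_j\|_2^2$, define

$$(\Sigma g)_j=p_jg_j+\sum_{l\ne j}\int_0^1\Delta_{jl}(\cdot,x')g_l(x')\,dx'.$$

The smooth backfitting equations for $f=(f_1,\dots,f_d)$ read $\langle u,(\Sigma f)_j\rangle=\operatorname{Cov}(u(X_j),Y)$ for all $u$ and $j$. The operator $\Sigma$ is self-adjoint, and

$$\langle g,\Sigma g\rangle=\operatorname{Var}\sum_jg_j(X_j)+\sum_j\{\mathbb Eg_j(X_j)\}^2.$$

Hence (K2) and (K3) give

$$A^{-2}I\le\Sigma\le2AI.\tag{2.2}$$

Fix a bounded linear extension $v\mapsto\bar v$ from $H^\beta[0,1]$ to $H^\beta(\mathbb R)$. With $\mathcal Fg(t)=\int e^{itx}g(x)\,dx$, define $\mathcal D_jv$ by $\mathcal F(\mathcal D_jv)(t)=\mathcal F\bar v(t)/\phi_{U_j}(-t)$. By (D1) and Plancherel's identity,

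$$\mathbb E\{\mathcal D_jv(Z_j)\mid\mathbf X,\varepsilon\}=v(X_j),\qquad \|\mathcal D_jv\|_{L_2(\mathbb R)}\le C\|v\|_{H^\beta}.\tag{2.3}$$

If $(W,X_j)$ is independent of $U_j$, integrating first over $X_j$ gives

$$\mathbb E\{\mathcal D_jv(Z_j)^2W^2\}\le C\|v\|_{H^\beta}^2\operatorname{ess\,sup}\mathbb E(W^2\mid X_j).\tag{2.4}$$

Fix an integer $r>\max(s,\beta)$. We use the orthonormal wavelets on $[0,1]$ of [4], chosen to be $C^r$ and to reproduce polynomials of degree less than $r$. For $\mu=1,2,4,\dots$, let $V_\mu$ be the successive approximation spaces, of dimension $\asymp\mu$. Let $P_\mu$ be the orthogonal projection onto $V_\mu$, and put $Q_1=P_1$ and $Q_\mu=P_\mu-P_{\mu/2}$. A real index $x\ge1$ on $V$ or $P$ is rounded down to a power of two. We use the following standard facts [4, 3].

(W1) For $0\le\lambda\le s$, $\|g-P_\mu g\|_\infty+\|Q_\mu g\|_\infty\le C\mu^{-\lambda}\|g\|_{(\lambda)}$.

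(W2) For $u\in V_\mu$, $i\le r$ and $q\in\{2,\infty\}$, $\|u^{(i)}\|_q\le C\mu^i\|u\|_q$. Also $\|g\|_{H^\beta}^2\asymp\sum_\mu\mu^{2\beta}\|Q_\mu g\|_2^2$.

(W3) The scaling functions $e_\nu$ of $V_\mu$ have disjoint supports when $|\nu-\nu'|>C$, and $\|\sum c_\nu e_\nu\|_\infty\asymp\mu^{1/2}\max|c_\nu|$. The same equivalence holds for the basis of the range of $Q_\mu$.

By (W2), Leibniz's rule and interpolation between $L_2$ and $H^r$,

$$\|ug\|_{H^\beta}\le C\mu^\beta\|u\|_2\|g\|_\infty,\qquad u,g\in V_\mu.\tag{2.5}$$

Let $\mathcal B$ be the convex set of $g\in V_m$ whose wavelet coefficients at each level $\mu$ are at most $R\mu^{-s-1/2}$ in absolute value. If $\beta=s$, we also require $\sum_\mu\mu^{2s}\|Q_\mu g\|_2^2\le R^2$. The constant $R$ is chosen so that, whenever $\|h\|_{(s)}\le A$, the function $P_mh$ lies in $\mathcal B$ and has scaling coefficients bounded by $Rm^{-1/2}$. When $\beta=s$, this is possible because $\|h\|_{H^s}\le C\|h\|_{(s)}$ for integer $s$. Summing over levels, we get for $g\in\mathcal B$ and $x\ge1$

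$$\|P_xg\|_\infty\le C,\qquad\|g-P_xg\|_\infty\le Cx^{-s},\qquad\|P_xg\|_{H^\beta}\le Cx^{(\beta-s)_+}.\tag{2.6}$$

Put $\gamma=1+s/\beta$, so that $\gamma s>\alpha$ and $\gamma(\beta-s)_+<\beta$. For dyadic $\mu\le m$ and $g\in\mathcal B^d$, set

$$M_\mu=(m/\mu)^\gamma M,\qquad W_{j\mu}=Y-\sum_{l\ne j}(\mathcal D_lP_{M_\mu}g_l)(Z_l).$$

Let $W'_{j\mu}$ be the same residual computed from a second, independent observation. The score of this pair of observations is the random element $S_j(g)$ of $V_m$ given by

$$\langle S_j(g),u\rangle=\sum_{\mu\le m}(\mathcal D_jQ_\mu u)(Z_j)\,(W_{j\mu}-W'_{j\mu})-\mathcal D_j(ug_j)(Z_j),\qquad u\in V_m.\tag{2.7}$$

Finally, let $\iota=1/(2A^3)$, $k'=\lceil\iota^{-2}\rceil k$ and $\sigma^2=km^{2\beta}M^{2(\beta-s)_+}$.

**PROPOSITION 2.1.** *Assume* (K1)–(K3) *and* (D1). *Let $g\in\mathcal B^d$ have at most $k'$ nonzero components. Then*

$$\mathbb ES_j(g)=P_m\{\Sigma(f-g)\}_j+b_j,\qquad \operatorname{Var}\langle S_j(g),u\rangle\le C\sigma^2\|u\|_2^2,$$

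*where $\sum_{j\in\mathcal T}\|b_j\|_\infty^2\le Ckm^{-2s}$ for every set $\mathcal T$ of at most $2k'$ indices.*

PROOF. By (2.3) and the independence of the errors, the $\mu$th summand in (2.7) has mean

$$\operatorname{Cov}\Big(Q_\mu u(X_j),\,Y-\sum_{l\ne j}P_{M_\mu}g_l(X_l)\Big).$$

The last term has mean $\int ug_jp_j$. This gives the formula for $\mathbb ES_j(g)$, with

$$b_j=\sum_{\mu\le m}\sum_{l\ne j}Q_\mu\int\Delta_{jl}(\cdot,x')(g_l-P_{M_\mu}g_l)(x')\,dx'.$$

If $M=m$, then $b_j=0$. Otherwise, (W1), (2.6) and $\gamma s>\alpha$ give

$$\|b_j\|_\infty\le C\sum_{l:g_l\ne0}\Xi^{(\alpha)}_{jl}\sum_{\mu\le m}\mu^{-\alpha}M_\mu^{-s}\le Cm^{-\alpha}M^{-s}\sum_{l:g_l\ne0}\Xi^{(\alpha)}_{jl}.$$

In this case $m^{-\alpha}M^{-s}=m^{-s}/\Gamma$. Split $\mathcal T$ and the support of $g$ into a bounded number of sets of size at most $k$. The bias bound then follows from (K3).

For the variance, put $v_l=P_{M_\mu}g_l$ and $h_l=f_l-v_l$ for $l\ne j$, and put $h_j=f_j$. Then

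$$W_{j\mu}-\mathbb EW_{j\mu}=\varepsilon+\sum_l\{h_l(X_l)-\mathbb Eh_l(X_l)\}+\sum_{l\ne j}\{v_l(X_l)-\mathcal D_lv_l(Z_l)\}.$$

We bound the second moment of each of the three terms, given $X_j$. For $\varepsilon$ it is at most $Ak$. The second term has conditional variance at most $Ck$ by (K2). Its conditional mean is bounded by $2\|h_j\|_\infty+A\sum_l\Xi^{(0)}_{jl}\|h_l\|_\infty\le Ck^{1/2}$.

The summands of the third term are centered and independent given $\mathbf X$. Given $X_j$, the density of $X_l$, and hence of $Z_l$, is at most $A+A^2$. By (2.3) and (2.6), the third term therefore contributes at most $CkM_\mu^{2(\beta-s)_+}$.

It follows that $\mathbb E\{(W_{j\mu}-W'_{j\mu})^2\mid X_j\}\le CkM_\mu^{2(\beta-s)_+}$. By (2.4) and (2.5), the standard deviation of (2.7) is at most

$$C\|u\|_2\Big\{k^{1/2}M^{(\beta-s)_+}\sum_{\mu\le m}\mu^\beta(m/\mu)^{\gamma(\beta-s)_+}+m^\beta\Big\}\le C\sigma\|u\|_2.\qquad\square$$

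### 2.2. *Backfitting estimation with thresholding.*

The scores may have only two moments, so we use the following result of [16], in the polynomial-time form of [10, Theorem 1.2]. There are universal constants $C_0,C_1$ such that, for $\delta>2^{-n_0/C_0}$, an estimator based on $n_0$ i.i.d. vectors with covariance matrix $\Omega$ has Euclidean distance from their mean at most

$$C_1\Big\{\sqrt{\operatorname{tr}\Omega/n_0}+\sqrt{\|\Omega\|\log(1/\delta)/n_0}\Big\}\tag{2.8}$$

with probability at least $1-\delta$. We call it the robust mean, and always take $\delta=e^{-\Lambda}m^{-2s-1}$.

If $m$ is below a large constant $m_0>1$, put $\hat f=0$. Otherwise let $\kappa=1-\iota^2$ and $J=\lceil s\log m/\log(1/\kappa)\rceil$. Group the observations into pairs. Form disjoint blocks of $n_t=\lfloor(1-\kappa)\kappa^{J-t}n/4\rfloor$ pairs, $1\le t\le J$, and a final block of $\lfloor n/4\rfloor$ pairs. Start from $g^{[0]}=0$, and for $t=1,\dots,J$ do the following.

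1. For each $j$, compute the robust mean $\hat S_j$ of $S_j(g^{[t-1]})$ on block $t$.
2. Let $w_j$ be the $L_2$ projection of $g_j^{[t-1]}+\hat S_j/(2A)$ onto $\mathcal B$.
3. Obtain $g^{[t]}$ by keeping the $\min(k',d)$ components $w_j$ of largest $L_2$ norm and setting the others to zero.

For $q=2$, the estimator is $\hat f=g^{[J]}$.

For $q=\infty$, we make one more update, using the final block. Let $e_\nu$ be the scaling functions of $V_m$. Estimate each coefficient $\mathbb E\langle S_j(g^{[J]}),e_\nu\rangle$ by a scalar robust mean, and call the resulting function $\hat S_j$. Let $G_j$ be the banded matrix with entries $\int e_\nu e_{\nu'}p_j$, viewed as an operator on $V_m$. Estimate the entries in its band by the robust means of $\mathcal D_j(e_\nu e_{\nu'})(Z_j)$, which gives $\hat G_j$. Put

$$w_j=g_j^{[J]}+\hat G_j^{-1}\hat S_j,\tag{2.9}$$

or $w_j=0$ if $\hat G_j$ is singular, and clip the scaling coefficients of $w_j$ at $\pm Rm^{-1/2}$. The estimator $\hat f$ keeps the $k$ components with the largest maximal absolute scaling coefficient.

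No search over subsets is involved. The number of robust means, convex projections, linear solves and evaluations of deconvolved functions is polynomial in $n$ and $d$.

## 3. Theoretical properties.

Let $\mathcal P$ be the class of laws of $(\mathbf X,Y)$ that satisfy (1.1) and (K1)–(K3).

### 3.1. *Minimax risk of component estimators.*

**THEOREM 3.1.** *Assume* (D1), *and let $q\in\{2,\infty\}$. For all $2\le k\le\min(d,n)$ and $\Gamma\ge1$, the estimator of Section 2.2 satisfies*

$$\sup_{\mathcal P}\mathbb E\sum_{j=1}^d\|\hat f_j-f_j\|_q^2\le Ck\,m_q^{-2s}.$$

Condition (D1) allows errors that are easier to deconvolve than those of order $\beta$, so a converse needs another condition.

(D2) The $U_j$ have a common density $p_U$. With $p_*=\mathbb I_{[0,1]}*p_U$, it holds that $p_U(z-x)\ge A^{-1}p_*(z)$ for all $x\in[0,1]$ and $z\in\mathbb R$. For every $g\in L_2(\mathbb R)$ that vanishes outside $[0,1]$,

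$$\int\frac{(g*p_U)^2}{p_*}\le A\int|\mathcal Fg(t)|^2(1+t^2)^{-\beta}\,dt.$$

**THEOREM 3.2.** *Assume* (D2) *and $A\ge A_0(s,\alpha,\beta)$. Let $q=2$, or let $q=\infty$ and $\Lambda\le A\log(eN)$. For all $2\le k\le\min(d,n)$ and $\Gamma\ge1$, every estimator $\tilde f$ satisfies*

$$\sup_{\mathcal P}\mathbb E\sum_{j=1}^d\|\tilde f_j-f_j\|_q^2\ge ck\,m_q^{-2s}.$$

*The supremum may be restricted to laws under which $\varepsilon$ is $N(0,1)$ and independent of $\mathbf X$. If $\beta\le s$, it may be further restricted to $\mathbf X$ uniform on $[0,1]^d$.*

The two theorems apply together for every $\beta>0$, as the next result shows. It covers the double gamma difference laws used in [9], including the Laplace law when $\beta=2$.

**PROPOSITION 3.3.** *If $\phi_{U_j}(t)=(1+\vartheta^2t^2)^{-\beta/2}$ with $\vartheta>0$, then* (D1) *and* (D2) *hold for all $A\ge A_1(\beta,\vartheta)$.*

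PROOF. Condition (D1) is clear. Since $U_j$ is a difference of two independent gamma variables, $p_U(u)$ is proportional to

$$e^{-|u|/\vartheta}\int_0^\infty\{v(|u|+v)\}^{\beta/2-1}e^{-2v/\vartheta}\,dv.$$

This is bounded away from zero on bounded sets, and has exact order $|u|^{\beta/2-1}e^{-|u|/\vartheta}$ for $|u|\ge1$. The first inequality of (D2) follows. It also follows that $1/p_*(z)$ is at most a constant times $e^{2\lambda z}+e^{-2\lambda z}$, where $\lambda=3/(4\vartheta)$.

Now $e^{\pm\lambda\cdot}(g*p_U)=(e^{\pm\lambda\cdot}g)*(e^{\pm\lambda\cdot}p_U)$. The Fourier transform of the last factor has modulus

$$|1+\vartheta^2(t\mp i\lambda)^2|^{-\beta/2}\le(7/16+\vartheta^2t^2)^{-\beta/2}.$$

On $[0,1]$, the functions $e^{\pm\lambda x}$ agree with smooth compactly supported functions, and multiplication by these is bounded on $H^{-\beta}(\mathbb R)$. Plancherel's identity gives the second inequality. $\square$

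### 3.2. *Explicit rates.*

Solving (2.1) gives the following expressions.

**COROLLARY 3.4.** *Assume the conditions of both theorems, with $\Lambda\le N$ for $q=2$ and $\Lambda'\le N$ for $q=\infty$. The minimax risk has order $km_q^{-2s}$, where the following hold.*

(i) *If $\beta\le s$, then*

$$m_2^{-2s}\asymp N^{-\frac{2s}{2s+2\beta+1}}+\Big(\frac\Lambda N\Big)^{\frac s{s+\beta}},\qquad m_\infty^{-2s}\asymp\Big(\frac{\Lambda'}N\Big)^{\frac{2s}{2s+2\beta+1}}.$$

(ii) *If $\beta>s$, put $N_*=N\Gamma^{-2(\beta-s)/s}$ and $\tau=2s+2\beta+2(\beta-s)(1-\alpha/s)$. Then*

$$m_2^{-2s}\asymp\min\Big\{N^{-\frac{2s}{4\beta+1}}+\Big(\frac\Lambda N\Big)^{\frac s{2\beta}},\ N_*^{-\frac{2s}{\tau+1}}+\Big(\frac\Lambda{N_*}\Big)^{\frac{2s}\tau}\Big\},$$

$$m_\infty^{-2s}\asymp\min\Big\{\Big(\frac{\Lambda'}N\Big)^{\frac{2s}{4\beta+1}},\ \Big(\frac{\Lambda'}{N_*}\Big)^{\frac{2s}{\tau+1}}\Big\}.$$

Take $k=d$ fixed, $s=2$ and $\alpha=\Gamma=1$. The uniform rates then compare with Corollary 3.5 of [9] as follows.

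| | [9], interior | [9], boundary | Theorem 3.1, all of $[0,1]$ |
|---|---|---|---|
| $0<\beta<1/2$ | $n^{-2/(5+2\beta)}\sqrt{\log n}$ | $n^{-1/(5+2\beta)}$ | $(\log n/n)^{2/(5+2\beta)}$ |
| $\beta=1/2$ | $n^{-1/3}\log n$ | $n^{-1/6}$ | $(\log n/n)^{1/3}$ |
| $1/2<\beta\le2$ | $n^{-1/(2+2\beta)}\sqrt{\log n}$ | $n^{-1/(4+4\beta)}$ | $(\log n/n)^{2/(5+2\beta)}$ |
| $\beta>2$ | $n^{-1/(2+2\beta)}\sqrt{\log n}$ | $n^{-1/(4+4\beta)}$ | $(\log n/n)^{2/(3+3\beta)}$ |

Growing dimension changes the picture in two ways. First, take $k=d$ and $\beta\le s$. The total squared $L_2$ risk can tend to zero if and only if $d=o(n^{2s/(4s+2\beta+1)})$. Without measurement error the condition is $d=o(n^{2s/(2s+1)})$.

Second, take $s=2$, $\alpha=1$, $\beta>2$ and $\Gamma=k=d$, which allows every $\Delta_{jl}$ a bounded Lipschitz norm. The squared $L_2$ risk per component has order

$$\min\big\{(d^{\beta-1}/n)^{4/(3\beta+3)},\ (d/n)^{4/(4\beta+1)}\big\}.$$

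The second term is the rate for designs with no smoothness. It is the smaller one once $d\ge n^{1/(4\beta+2)}$, so beyond that dimension the Lipschitz bounds are of no use.

## 4. Proofs of theorems.

We begin with a version of the thresholding inequality of [12].

**LEMMA 4.1.** *Let $w$ and $h$ be $d$-tuples in a normed space, where $h$ has support $S$ and $|S|\le k\le k_1$. Let $\hat w$ keep the $\min(k_1,d)$ largest components of $w$, indexed by $\hat S$. With $\mathcal T=S\cup\hat S$,*

$$\Big(\sum_j\|\hat w_j-h_j\|^2\Big)^{1/2}\le\big(1+\sqrt{k/k_1}\big)\Big(\sum_{j\in\mathcal T}\|w_j-h_j\|^2\Big)^{1/2}.$$

PROOF. We may assume that $a=|S\setminus\hat S|>0$. The set $\hat S\setminus S$ has at least $k_1-k+a$ elements. On it $h_j=0$, and $\|w_j\|$ is at least as large as anywhere on $S\setminus\hat S$. Hence

$$\sum_{j\in S\setminus\hat S}\|w_j\|^2\le\frac a{k_1-k+a}\sum_{j\in\mathcal T}\|w_j-h_j\|^2.$$

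The ratio is at most $k/k_1$, and the triangle inequality completes the proof. $\square$

### 4.1. *Proof of Theorem 3.1.*

If $m=m_q<m_0$, the zero estimator has loss at most $A^2k$, which suffices. Otherwise equality holds in (2.1). Therefore $m\le N$ and

$$\sigma^2H_q(m)/n=m^{-2s},\qquad m+\log(1/\delta)\le CH_q(m),\qquad\log(1/\delta)\le C\Lambda'.\tag{4.1}$$

Since $\kappa^{J-1}\ge m^{-s}$ and $nm^{-s}\ge m^sH_q(m)$, all blocks are large enough for (2.8) when $m_0$ is large. Let $\bar f=(P_mf_j)_j\in\mathcal B^d$. Then $\sum_j\|f_j-\bar f_j\|_\infty^2\le Ckm^{-2s}$.

Consider step $t$, conditionally on the earlier blocks, and write $g=g^{[t-1]}$. With $P_m$ acting on each component, put $v=g+P_m\Sigma(f-g)/(2A)$. Then

$$v-\bar f=P_m\{I-\Sigma/(2A)\}(g-\bar f)+P_m\Sigma(f-\bar f)/(2A).$$

By (2.2), $\|v-\bar f\|\le(1-\iota)\|g-\bar f\|+Ck^{1/2}m^{-s}$.

Proposition 2.1, (2.8) and (4.1) show that, for each $j$,

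$$\|\hat S_j-\mathbb ES_j(g)\|_2\le C\sigma\{H_q(m)/n_t\}^{1/2}\le Cm^{-s}\kappa^{-(J-t)/2}$$

with probability at least $1-\delta$. Let $F_t$ be the number of indices for which this fails. Then $\mathbb EF_t\le d\delta\le km^{-2s}$.

For a failing index, $\|w_j-\bar f_j\|_2\le C$, because both functions lie in $\mathcal B$. For every other index, projection onto $\mathcal B$ does not increase the distance to $\bar f_j$, so

$$\|w_j-\bar f_j\|_2\le\|v_j-\bar f_j\|_2+\|b_j\|_2+Cm^{-s}\kappa^{-(J-t)/2}.$$

Apply Lemma 4.1 with $k_1=k'$. Since $|\mathcal T|\le2k'$ and $(1+\iota)(1-\iota)=\kappa$,

$$\|g^{[t]}-\bar f\|\le\kappa\|g^{[t-1]}-\bar f\|+Ck^{1/2}m^{-s}\kappa^{-(J-t)/2}+CF_t^{1/2}.$$

Take root mean squares and iterate, using $\|\bar f\|\le Ck^{1/2}$ and $\kappa^J\le m^{-s}$. This gives

$$\mathbb E\|g^{[J]}-f\|^2\le Ckm^{-2s}\tag{4.2}$$

for both values of $q$, and proves the theorem for $q=2$.

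Now let $q=\infty$. Condition on the first $J$ blocks and write $g=g^{[J]}$. By (2.4) and (2.5), $\mathcal D_j(e_\nu e_{\nu'})(Z_j)$ has variance at most $Cm^{2\beta+1}$. We compute $O(m)$ scalar robust means for each $j$. By (2.8), (4.1) and (W3), outside an event of probability $Cm\delta$,

$$\|\hat S_j-\mathbb ES_j(g)\|_\infty\le Cm^{-s},\qquad\|\hat G_j-G_j\|_{\infty\to\infty}\le Cm^{-s}.\tag{4.3}$$

The expected number of indices for which (4.3) fails is at most $Ckm^{-2s}$.

The matrix $G_j$ is banded, with spectrum in $[A^{-1},A]$. As in [5], expand $G_j^{-1}=A^{-1}\sum_{i\ge0}(I-G_j/A)^i$. The $i$th power has bandwidth at most $Ci$ and spectral norm at most $(1-A^{-2})^i$. Summing its absolute row sums over $i$ gives $\|G_j^{-1}\|_{\infty\to\infty}\le C$. For large $m_0$, the same bound holds for $\hat G_j^{-1}$ under (4.3).

Before clipping, (2.9) and Proposition 2.1 give

$$\begin{aligned}\hat G_j(w_j-\bar f_j)={}&\hat S_j-\mathbb ES_j(g)+(G_j-\hat G_j)(\bar f_j-g_j)+b_j\\&+P_m\Big\{p_j(f_j-\bar f_j)+\sum_{l\ne j}\int\Delta_{jl}(\cdot,x')(f_l-g_l)(x')\,dx'\Big\}.\end{aligned}$$

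Clipping does not increase the error of any scaling coefficient. Hence, under (4.3),

$$\|w_j-\bar f_j\|_\infty\le C\Big(m^{-s}+\|b_j\|_\infty+\sum_l\Xi^{(0)}_{jl}\|f_l-g_l\|_2\Big).$$

For the failing indices, the left side is at most $C$. Apply Lemma 4.1 with $k_1=k$ and the norm $m^{1/2}\max_\nu|\langle\cdot,e_\nu\rangle|$, which is equivalent to $\|\cdot\|_\infty$ on $V_m$. By (K3) and Proposition 2.1,

$$\mathbb E\sum_j\|\hat f_j-\bar f_j\|_\infty^2\le Ckm^{-2s}+C\,\mathbb E\|f-g^{[J]}\|^2.$$

The theorem follows from (4.2). $\square$

### 4.2. *Proof of Theorem 3.2.*

For an integer $m\ge1$, call $g\in L_2[0,1]$ *$m$-balanced* if it is orthogonal to all polynomials of degree less than $r$ on each cell $[(\nu-1)/m,\nu/m]$. Extend such a $g$ by zero. Subtracting a Taylor polynomial on each cell gives $|\int gv|\le Cm^{-r}\|g\|_2\|v\|_{H^r(\mathbb R)}$. Thus $\|g\|_{H^{-r}(\mathbb R)}\le Cm^{-r}\|g\|_2$. Interpolation and (D2) yield

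$$\int(g*p_U)^2/p_*\le Cm^{-2\beta}\|g\|_2^2\qquad\text{for $m$-balanced }g.\tag{4.4}$$

For arbitrary $g\in L_2[0,1]$, the left side is at most $C\|g\|_2^2$.

We need two lemmas. The first gives a signal profile for which every centered nonlinear transform is balanced.

**LEMMA 4.2.** *There is $\zeta\in C_c^\infty(0,1)$ with $\|\zeta\|_\infty=1$ such that, for every bounded measurable $F$ and every polynomial $P$ of degree less than $r$,*

$$\int_0^1F(\pm\zeta(x))P(x)\,dx=\int_0^1F(\zeta(x))\,dx\int_0^1P(x)\,dx.$$

*In particular, $\int\zeta=0$.*

PROOF. For distinct nodes $\mathbf x=(x_1,\dots,x_r)$, let $a_i(\mathbf x)$ be the interpolatory quadrature weights. They satisfy $\sum_ia_i(\mathbf x)P(x_i)=\int_0^1P$, are smooth in $\mathbf x$, and are positive at the Gauss–Legendre nodes.

Solve $x_i'(u)=a_i(\mathbf x(u))$, starting from those nodes at $u=0$. For small $u_0$, the maps $x_i$ are increasing diffeomorphisms from $(-u_0,u_0)$ onto disjoint subintervals of $(0,1)$. Take an odd $\zeta_0\in C_c^\infty(-u_0,u_0)$ with $\|\zeta_0\|_\infty=1$. Put $\zeta(x_i(u))=\zeta_0(u)$, and $\zeta=0$ elsewhere. A change of variables gives

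$$\int_0^1\{F(\pm\zeta)-F(0)\}P=\int_{-u_0}^{u_0}\{F(\pm\zeta_0(u))-F(0)\}\,du\int_0^1P.$$

The right side does not depend on the sign, because $\zeta_0$ is odd. Comparing with the case $P=1$ proves the lemma. $\square$

The second lemma shows that tilting the law of a covariate can hide a shift of the response. Fix an integer $K\ge\max(2,\beta/s)$, and let $\varphi$ be the density proportional to $(1-y^2)_+^{2K}$. For an integer $M\ge1$, put $\psi(x)=\sin(2\pi Mx)$. We write $\{x\}$ for the fractional part of $x$.

**LEMMA 4.3.** *There are $t_0\in(0,1]$ and $\chi_1,\dots,\chi_{K-1}\in C_c^\infty(0,1)$, depending only on $K$ and $r$, with the following properties. For $|t|\le t_0$,*

$$p_t(x)=1+\sum_{a=1}^{K-1}t^a\chi_a(\{Mx\})$$

*is a density with $1/2\le p_t\le3/2$ and $\int\psi p_t=-t$. If $X\sim p_t$, $\eta\sim\varphi$ and $U\sim p_U$ are independent, then for every $\lambda>0$ the Fisher information about $t$ in*

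$$\big(\lambda\{\psi(X)+t\}+\eta,\ X+U\big)$$

*is at most $C(M^{-2\beta}+\lambda^{2K})$. If $M=1$, this information bound also holds with $p_t\equiv1$.*

PROOF. First take $M=1$. The functions $x^i\psi(x)^a$, $0\le i<r$, $0\le a<K$, are linearly independent on $(0,1)$. Indeed, a linear relation extends analytically to $\mathbb R$. Evaluating it at integer translates then gives a polynomial identity in two free variables.

Choose a dual system $\chi_{ia}\in C_c^\infty(0,1)$, and put

$$p_t=1+\sum_{i,a}\chi_{ia}\int_0^1x^i\{(\psi-t)^a-\psi^a\}\,dx.$$

This has the stated form, and $\int x^i\psi^ap_t=\int x^i(\psi-t)^a$ for all these $i$ and $a$. So $p_t$ integrates to one, satisfies $\int\psi p_t=-t$, and lies in $[1/2,3/2]$ for small $|t|$. Differentiate the moment identities in $t$ and rescale to general $M$. Writing $\dot p_t=\partial_tp_t$, we find that

$$\psi^a\dot p_t+a\psi^{a-1}p_t\quad\text{is $M$-balanced for }0\le a<K.\tag{4.5}$$

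Put $y'=y-\lambda t$. The observed pair has density

$$h_t(y,z)=\int_0^1\varphi(y'-\lambda\psi(x))\,p_t(x)\,p_U(z-x)\,dx.$$

Its derivative in $t$ is $\Phi_y*p_U$, where

$$\Phi_y=\varphi(y'-\lambda\psi)\dot p_t-\lambda\varphi'(y'-\lambda\psi)p_t\quad\text{on }[0,1].$$

Let $I(y)=\int(\partial_th_t)^2/h_t\,dz$. The Cauchy–Schwarz inequality gives

$$I(y)\le C\int_0^1(\varphi+\lambda^2\varphi'^2/\varphi)(y'-\lambda\psi(x))\,dx.\tag{4.6}$$

Hence $\int I\le C(1+\lambda^2)$. This proves the bound when $\lambda\ge1/4$, and also when $M=1$ and $p_t\equiv1$.

Now let $\lambda<1/4$. If $|y'|>1-2\lambda$, then (4.6) is at most $C\lambda^{2K}$, and it vanishes for $|y'|>1+\lambda$. Otherwise put $\xi=1-|y'|\ge2\lambda$. For $|v|\le\lambda$ and $0\le a\le K$,

$$\varphi(y'+v)\ge c\xi^{2K},\qquad|\varphi^{(a)}(y'+v)|\le C\xi^K.$$

Thus $h_t(y,z)\ge c\xi^{2K}p_*(z)$. Taylor's formula gives, uniformly on $[0,1]$,

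$$\Phi_y=\sum_{a=0}^{K-1}\frac{(-\lambda)^a}{a!}\varphi^{(a)}(y')\big(\psi^a\dot p_t+a\psi^{a-1}p_t\big)+O(\lambda^K\xi^K).$$

The sum is bounded by $C\xi^K$ and is $M$-balanced by (4.5). By (4.4) and the sentence after it, $I(y)\le C(M^{-2\beta}+\lambda^{2K})$. Integrating over $y$ completes the proof. $\square$

We now prove the theorem in four steps.

*Step 1: The hypotheses.* Let $m=\max(16,\lceil m_q\rceil)$. Then $m\asymp m_q$, and the inequality in (2.1) holds at $m$. If $\beta>s$, let $M=\lfloor M(m)\rfloor$ and take $p_t$ from Lemma 4.3. If $\beta\le s$, let $M=1$ and $p_t\equiv1$. For a small constant $c_0\le t_0$, put $\rho=c_0(M/m)^s$. Then

$$\rho\le c_0,\qquad\rho m^\alpha\le c_0\Gamma.\tag{4.7}$$

Let $\varpi=1/(2A\|\varphi\|_\infty)\le1$ and $k_0=\lceil\varpi k/8\rceil\le k/2$. Choose disjoint sets of coordinates $B$ and $B_0$, of sizes $k_0$ and $k-2k_0$. Among the remaining coordinates, choose $k_0$ disjoint groups $I_i$, each of size $d_0=\lfloor(d-k+k_0)/k_0\rfloor\ge\lfloor d/k\rfloor$.

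A hypothesis assigns to each group a label $(j_i,\omega_i)\in I_i\times\{-1,1\}^m$. Let $\zeta_\omega$ equal $\omega_\nu\zeta(mx-\nu+1)$ on the $\nu$th cell. The nonzero components are

$$f_{j_i}=c_0m^{-s}\zeta_{\omega_i},\qquad f_l=M^{-s}\psi\ \ (l\in B),\qquad f_l(x)=2x-1\ \ (l\in B_0).$$

The covariates outside $B$ are independent and uniform. Given them, the covariates in $B$ are independent with density $p_T$, where

$$T=\frac\rho{k_0}\sum_{i=1}^{k_0}\zeta_{\omega_i}(X_{j_i}).$$

Take $f_0=0$ and an independent $\varepsilon\sim N(0,1)$. Then

$$Y=\sum_{l\in B}M^{-s}\{\psi(X_l)+T\}+\sum_{l\in B_0}(2X_l-1)+\varepsilon.\tag{4.8}$$

*Step 2: The hypotheses lie in $\mathcal P$.* We have $|T|\le\rho$ and $\mathbb ET=0$. Also $\mathbb E(T^2\mid X_j)\le\rho^2/k_0$ for $j\notin B$. All components are centered, and (K1) holds for large $A_0$. The marginal densities lie in $[1/2,3/2]$. The constants in this step do not depend on $A$.

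If $p_t\equiv1$, then (K2) and (K3) are immediate. Otherwise $\Delta_{jl}$ is nonzero only when one index is in $B$ and the other is in $B$ or is some $j_i$. For distinct $l,l'\in B$,

$$\begin{aligned}\Delta_{j_il}(x,x')&=\sum_a\{\mathbb E(T^a\mid X_{j_i}=x)-\mathbb ET^a\}\chi_a(\{Mx'\}),\\ \Delta_{ll'}(x,x')&=\sum_{a,a'}\operatorname{Cov}(T^a,T^{a'})\chi_a(\{Mx\})\chi_{a'}(\{Mx'\}).\end{aligned}$$

In the first line, $\mathbb E(T^a\mid X_{j_i}=x)$ is a polynomial in $\rho\zeta_{\omega_i}(x)/k_0$ with bounded coefficients. Its constant term cancels on centering. In the second line, the covariances are at most $\mathbb ET^2\le\rho^2/k_0$ in absolute value.

Since $M\le m$, the entries of $\Xi^{(\lambda)}$ are at most $C\rho m^\lambda/k_0$ for $\lambda\in\{0,\alpha\}$. At most $2k_0$ rows and columns are nonzero. So (4.7) gives $\|\Xi^{(0)}\|\le Cc_0$ and $\|\Xi^{(\alpha)}\|\le Cc_0\Gamma$. For small $c_0$, this proves (K3). Applied to functions with $\int g_l=0$, it also proves the first variance inequality in (K2).

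For the second inequality, write $\sum_l\{g_l(X_l)-\int g_l\}$ as

$$\sum_{l\notin B}\Big\{g_l(X_l)-\int g_l\Big\}+\sum_{l\in B}\Big\{g_l(X_l)-\int g_lp_T\Big\}+\sum_{l\in B}\int g_l(p_T-1).$$

Condition on $X_j$ with $j\notin B$. The first two sums have second moments at most $C\sum\|g_l\|_\infty^2$, by independence and conditional independence. So does the third, because its square is at most $Ck_0T^2\sum\|g_l\|_\infty^2$. For $j\in B$, conditioning on $X_j$ multiplies the density of the other covariates by $p_T(X_j)/p_j(X_j)\le3$. The conditional variance is then at most three times the unconditional variance of $\sum_{l\ne j}g_l(X_l)$, which we have just bounded. This proves (K2).

*Step 3: The information about $T$.* Treat $T=t$ as a parameter. We enlarge the observation $(Y,\mathbf Z_B,\mathbf Z_{B_0})$ to one whose Fisher information about $t$ is at most $Ck_0M^{-2\beta}$.

For $l\in B_0$, the density of $(X_l,Z_l)$ is at least $2\varpi\varphi(2x-1)p_*(z)$ by (D2). We may therefore flag these coordinates independently, each with probability $\varpi$, so that a flagged $2X_l-1$ has density $\varphi$ and is independent of $Z_l$. Reveal the flags and $\mathbf Z_{B_0}$. Let $E$ be the event that at least $k_0$ coordinates are flagged. Chernoff's bound gives $\mathbb P(E^c)\le Ce^{-ck}$.

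On $E$, relabel the first $k_0$ flagged variables $2X_l-1$ as $(\eta_l)_{l\in B}$. Reveal $\varepsilon$ and the other covariates in $B_0$, and put $\sigma_l=1$.

On $E^c$, reveal all the covariates in $B_0$. The first coordinate of a uniform point on the unit sphere of $\mathbb R^{4K+3}$ has density $\varphi$. We may therefore write $\varepsilon=\sum_{l\in B}k_0^{-1/2}R_l\eta_l$, where the $\eta_l\sim\varphi$ and the $R_l$ are all independent, and $R_l^2$ is chi-squared with $4K+3$ degrees of freedom. Reveal the $R_l$, and put $\sigma_l=k_0^{-1/2}R_l$. Note that $\mathbb ER_l^{-2K}<\infty$.

The law of the revealed variables does not depend on $t$. By (4.8), the observation is a function of these variables and of the conditionally independent pairs

$$\big(M^{-s}\{\psi(X_l)+t\}+\sigma_l\eta_l,\ Z_l\big),\qquad l\in B.$$

Apply Lemma 4.3 with $\lambda=M^{-s}/\sigma_l$. Since $Ks\ge\beta$, the total information is at most

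$$Ck_0\big[M^{-2\beta}+M^{-2Ks}\{1+k_0^K\,\mathbb P(E^c)\}\big]\le Ck_0M^{-2\beta}.\tag{4.9}$$

*Step 4: Testing within a group.* Give the $k_0$ labels independent uniform priors on finite sets specified below. It suffices to show that each group contributes at least $cm^{-2s}$ to the Bayes risk.

Fix a group $I_i$ with label $(j,\omega)$. Reveal the other labels and, for every observation, the covariates $X_{j_{i'}}$ with $i'\ne i$. Let $W$ consist of these covariates and the enlarged observation of Step 3. The data can be generated from copies of $(\mathbf Z_{I_i},W)$ without knowledge of $(j,\omega)$.

Given $\mathbf X_{I_i}$ and $\mathbf Z_{I_i}$, the variable $W$ has a density $F_\theta(w)$ that depends only on $\theta=\zeta_\omega(X_j)\in[-1,1]$. It is continuously differentiable in $\theta$. Since $\partial T/\partial\theta=\rho/k_0$, (4.9) bounds its Fisher information by

$$\mathcal I=Cc_0^2k^{-1}m^{-2s}M^{2(s-\beta)}.$$

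By (2.1) and the choice of $M$,

$$n\,\mathcal I\,m^{-2\beta}\le Cc_0^2H_q(m).\tag{4.10}$$

Let $o(w)$ be the oscillation of $\theta\mapsto F_\theta(w)^{1/2}$ on $[-1,1]$. Integrating its derivative and applying the Cauchy–Schwarz inequality, we obtain

$$\int o(w)^2\,dw\le\mathcal I,\qquad(F_\theta-F_{\theta'})^2\le2o^2(F_\theta+F_{\theta'}).\tag{4.11}$$

Here $dw$ denotes a dominating measure. Put $\bar F(w)=\int_0^1F_{\zeta(x)}(w)\,dx$. The density of $(\mathbf Z_{I_i},W)$ is

$$\prod_{l\in I_i\setminus\{j\}}p_*(z_l)\int_0^1F_{\zeta_\omega(x)}(w)\,p_U(z_j-x)\,dx.\tag{4.12}$$

We use Fano's inequality [23] in the following form. Suppose that $\mathcal N\ge4$ laws each have chi-squared divergence at most $(\log\mathcal N)/(4n)$ from one reference law. Then every test based on $n$ observations has average error probability at least $1/4$.

Let $q=2$. By the Varshamov–Gilbert lemma [23], there are at least $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. Let $\omega$ range over them, and let $j$ range over $I_i$. Then $\mathcal N\ge4$ and $\log\mathcal N\ge c(m+\Lambda)$. Distinct labels have squared distance at least $cc_0^2m^{-2s}$ within the group.

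Take $\bar F(w)\prod_lp_*(z_l)$ as the reference density. By Lemma 4.2, the function $g_w(x)=F_{\zeta_\omega(x)}(w)-\bar F(w)$ is $m$-balanced. By (4.11), $\|g_w\|_2^2\le2o(w)^2\bar F(w)$. So (4.4) bounds the chi-squared divergence by

$$\iint\frac{(g_w*p_U)(z)^2}{p_*(z)\bar F(w)}\,dz\,dw\le Cm^{-2\beta}\mathcal I.$$

By (4.10), Fano's inequality applies when $c_0$ is small. Decoding an estimator to its nearest label gives the required bound for the group.

Let $q=\infty$. Fix $j$, and let $\omega$ range over the $\mathcal N=m$ vectors with exactly one negative entry. Distinct labels are at uniform distance $2c_0m^{-s}$. As the reference, take (4.12) with all signs positive. By (D2), this density is at least $A^{-1}\bar F(w)\prod_lp_*(z_l)$.

The difference between (4.12) and the reference is generated by a function $g_w$ that is supported on one cell. There it is a rescaled copy of $F_{-\zeta}(w)-F_\zeta(w)$. It is $m$-balanced by Lemma 4.2, and $\|g_w\|_2^2\le4m^{-1}o(w)^2\bar F(w)$ by (4.11). The chi-squared divergence is thus at most $Cm^{-2\beta-1}\mathcal I$, which is at most $Cc_0^2\Lambda'/n$ by (4.10).

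Finally, the assumption $\Lambda\le A\log(eN)$ and (2.1) give $N\le Cm^C\log(eN)$. Hence $\Lambda'\le C\log m$, and Fano's inequality applies for small $c_0$.

Summing over the $k_0\asymp k$ groups completes the proof. $\square$

## 5. Concluding remarks.

Several questions remain open. The uniform-norm lower bound is proved only when $d/k$ is at most polynomial in $n/k$, although the upper bound has no such restriction. When $\beta>s$, designs of smoothness $\alpha>s$ with large $\Gamma$ may allow faster rates than those for $\alpha=s$. We have also excluded the case of noninteger $\beta=s$.

The estimator uses the parameters of the class and was designed for the proof of Theorem 3.1. We have not studied adaptation or finite-sample performance, and we give no pointwise expansion of the kind in Theorem 3.4 of [9]. Unknown and supersmooth error laws, both raised in [9], are outside the scope of our results.

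## REFERENCES

[1] BELLONI, A., ROSENBAUM, M. and TSYBAKOV, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *J. R. Stat. Soc. Ser. B* **79** 939–956.

[2] BUTUCEA, C. and TAUPIN, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. Henri Poincaré Probab. Stat.* **44** 393–421.

[3] COHEN, A. (2003). *Numerical Analysis of Wavelet Methods*. North-Holland, Amsterdam.

[4] COHEN, A., DAUBECHIES, I. and VIAL, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

[5] DEMKO, S., MOSS, W. F. and SMITH, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

[6] DONG, H. and OTSU, T. (2018). Nonparametric estimation of additive model with errors-in-variables. STICERD Econometrics Paper 600, London School of Economics.

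[7] FAN, J. and TRUONG, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

[8] FERRERE, B., GAMBOA, F. and LOUBES, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[9] HAN, K. and PARK, B. U. (2018). Smooth backfitting for errors-in-variables additive models. *Ann. Statist.* **46** 2216–2250.

[10] HOPKINS, S. B. (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.* **48** 1193–1213.

[11] HOROWITZ, J. L. and MAMMEN, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32** 2412–2443.

[12] JAIN, P., TEWARI, A. and KAR, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Adv. Neural Inf. Process. Syst.* **27**.

[13] JEON, J. M. and VAN BEVER, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

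[14] LEE, E. R., HAN, K. and PARK, B. U. (2018). Estimation of errors-in-variables partially linear additive models. *Statist. Sinica* **28** 2353–2373.

[15] LOH, P.-L. and WAINWRIGHT, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* **40** 1637–1664.

[16] LUGOSI, G. and MENDELSON, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47** 783–794.

[17] MAMMEN, E., LINTON, O. and NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[18] PRASAD, A., SUGGALA, A. S., BALAKRISHNAN, S. and RAVIKUMAR, P. (2020). Robust estimation via robust gradient estimation. *J. R. Stat. Soc. Ser. B* **82** 601–627.

[19] RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13** 389–427.

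[20] STEFANSKI, L. A. and CARROLL, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21** 169–184.

[21] STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

[22] TAUPIN, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Ann. Statist.* **29** 66–93.

[23] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
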